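# What it costs to quantise probabilities while preserving their convex order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study maps which replace a probability by one with at most $n$ atoms and which are increasing for the convex order. On the line such maps attain the unconstrained quantisation rate. We prove that in every dimension $d\ge2$ they cannot. However the atoms and weights depend on the input, the worst-case Wasserstein error on a cube is at least $n^{-1/(2d-1)}$ up to logarithms, against $n^{-1/d}$ without the constraint. This exponent is sharp for $d\ge5$, and the quantiser which attains it gives a convergent discretisation of martingale optimal transport. We also show that a separable 2-uniformly convex Banach space carries convergent maps of this kind if and only if it has the approximation property.

**MSC2020 subject classifications:** Primary 60E15, 49M25; secondary 41A25, 46B28.

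**Keywords:** *Convex order, quantisation, martingale optimal transport, Wasserstein distance, approximation property.*

## 1 Introduction

We determine how accurately probabilities on $\mathbb R^d$ can be quantised, one at a time, if the convex order is to survive. Consider a map $\mathcal U$ such that $\mathcal U\mu$ always has at most $n$ atoms and
$$\mu\le_{\rm cx}\nu\quad\Longrightarrow\quad\mathcal U\mu\le_{\rm cx}\mathcal U\nu. \tag{1}$$
Our main result is that, for $d\ge2$, the worst-case Wasserstein error of every such map on the unit cube is at least
$$c\,n^{-1/(2d-1)}(\log n)^{-4}.$$
The map need not be linear, continuous or even measurable, and its atoms may move with $\mu$. For $d\ge5$ we construct a map with the same exponent. So preserving the convex order in dimension $d$ is as expensive as unconstrained quantisation in dimension $2d-1$.

The question comes from martingale optimal transport (MOT). For finitely-supported marginals the MOT problem is a linear program, which by Strassen's theorem is feasible exactly when they increase in convex order. A map satisfying (1) gives a feasible program for any number of marginals, and no coupling has to be known beforehand.

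On the line the matter is settled. Baker's $\mathcal U$-quantisation [2] satisfies (1), and so does the dual quantisation of Pagès and Wilbertz [16] on a fixed grid. On an interval both achieve a $\mathcal W_1$-error of the optimal order $1/n$.

In higher dimension the published schemes give up (1). Jourdain and Pagès [10] apply two different maps, a primal quantisation to $\mu$ and a dual one to $\nu$. They obtain the rate $n^{-1/d}$ and convergence of the MOT values, but only for two marginals. Alfonsi, Corbetta and Jourdain [1] restore the order after discretising, by projecting one approximation below the other. Guo and Obłój [9] relax the martingale constraint.

Massa and Siorpaes [13], whose paper is our starting point, treat any number of marginals on any separable Banach space. Their barycentric quantisation takes a martingale coupling as input, so the quantisation of $\nu$ depends on more than $\nu$. They suggest in [13, Section 4.2] that this dependence is necessary. Our results say when, and in what sense, this is so. In $\mathbb R^d$ it can be removed, but only at a polynomial cost. In some Banach spaces it cannot be removed at all.

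The lower bound rests on a count of directions. Fix $\nu$, and obtain $\mu\le_{\rm cx}\nu$ by contracting $\nu$ along a direction $v$ inside a small ball. If a martingale from $\mathcal U\mu$ to $\mathcal U\nu$ moves almost parallel to $v$, then many pairs of atoms of $\mathcal U\nu$ are almost aligned with $v$. But $\mathcal U\nu$ does not depend on $v$, so it must contain such pairs for most directions at once. Related obstructions are known for linear schemes on fixed grids [15, 17] and for convex finite elements [7].

The difficulty is to show that an arbitrary $\mathcal U$ does move mass almost parallel to $v$, since the perturbation is far smaller than the error $\mathcal U$ is allowed to make. We overcome it by giving $\nu$ a log-correlated Gaussian density and integrating by parts.

The matching quantiser is a Markov kernel, so its weights are integrals against the input. Although MOT is unstable for $d\ge2$ [6], the discretised problems converge to the original one. This needs no non-degeneracy assumption of the kind used in [14] for arbitrary approximations.

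Some questions remain. The bounds differ by a power of $\log n$, and for $d=2,3,4$ the exponents differ slightly. In Banach spaces we prove that the approximation property is necessary only under 2-uniform convexity.

Section 2 fixes the notation and states our questions. Section 3 contains the two bounds and the stability result. Section 4 treats Banach spaces.

## 2 Martingale optimal transport and its discretisation

### 2.1 The convex order

Let $B$ be a separable Banach space. We write $\mathcal P_p(B)$ for the probabilities with finite $p$-th moment, $\mathcal W_p$ for the Wasserstein distance, and $\langle f,\zeta\rangle=\int f\,d\zeta$. The relation $\mu\le_{\rm cx}\nu$ means that $\langle f,\nu-\mu\rangle\ge0$ for all Lipschitz convex $f$. We also use it for signed measures.

**Theorem 1** (Strassen [18])**.** *Let $\mu,\nu\in\mathcal P_1(B)$. Then $\mu\le_{\rm cx}\nu$ if and only if there are $X\sim\mu$ and $Y\sim\nu$ with $\mathbb E[Y|X]=X$.*

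In particular $\mu$ then lives on the closed convex hull of the support of $\nu$. Given $\mu_0\le_{\rm cx}\dots\le_{\rm cx}\mu_m$ and a cost $\mathsf c$, the MOT problem is
$$P(\mu_0,\dots,\mu_m):=\inf\{\mathbb E\,\mathsf c(X_0,\dots,X_m):\ (X_t)\text{ is a martingale},\ X_t\sim\mu_t\}.$$

### 2.2 Order-preserving quantisers

**Definition 2.** An *$n$-point quantiser* on a set of probabilities is any map $\mathcal U$ from that set to the probabilities on $B$ with at most $n$ atoms. It is *order-preserving* if (1) holds.

We ask three questions, in the spirit of [13, Section 3.2].

- **Q.1** How small can the error of an order-preserving $n$-point quantiser be?
- **Q.2** Can it be chosen so that the discretised MOT problems converge?
- **Q.3** On which Banach spaces do convergent order-preserving quantisers exist?

## 3 The cost of preserving the convex order

In this section $B=\mathbb R^d$ with $d\ge2$, $Q=[-\frac12,\frac12]^d$, and $\lambda$ is Lebesgue measure on $Q$. Balls are denoted by $B(y,r)$, and $B_r=B(0,r)$. For a unit vector $v$, $P_v$ is the orthogonal projection onto $v^\perp$. The measure $dv$ is the uniform probability on the sphere. Unless stated otherwise, $c,C>0$ depend only on $d$ and may change from line to line.

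### 3.1 The optimal speed of convergence

Define
$$e_{n,p}:=\inf_{\mathcal U}\ \sup_{\mu\in\mathcal P(Q)}\mathcal W_p(\mathcal U\mu,\mu),$$
where $\mathcal U$ runs over the order-preserving $n$-point quantisers on $\mathcal P(Q)$. Their atoms may lie anywhere in $\mathbb R^d$. Our answer to Q.1 is the following.

**Theorem 3.** *Let $\gamma:=\max\{2d-1,\,9d/5\}$. For $p\in[1,\infty)$ and $n\ge2$,*
$$c\,n^{-1/(2d-1)}(\log n)^{-4}\le e_{n,p}\le C_p\,n^{-1/\gamma}\log n .$$
*In particular $e_{n,p}=n^{-1/(2d-1)+o(1)}$ for $d\ge5$.*

We deduce it from the next two statements.

**Theorem 4.** *Let $\varepsilon>0$ be small enough, depending on $d$. If an order-preserving $n$-point quantiser satisfies $\mathcal W_1(\mathcal U\mu,\mu)\le\varepsilon$ for all $\mu\in\mathcal P(Q)$, then*
$$n\ge c\,\big(\varepsilon\log^4(1/\varepsilon)\big)^{-(2d-1)}.$$

**Theorem 5.** *For all large $n$ there is a Markov kernel $K_n$ from $Q$ to a set of at most $n$ points with the following properties. The function $K_nf$ is convex if $f$ is convex, $K_nf=f$ if $f$ is affine, and for all $x\in Q$ and $p\in[1,\infty)$*
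$$\Big(\int|y-x|^pK_n(x,dy)\Big)^{1/p}\le C_p\,n^{-1/\gamma}\log n .$$

*Proof of Theorem 3.* The choice $\varepsilon=c'n^{-1/(2d-1)}(\log n)^{-4}$, with $c'$ small, violates the conclusion of Theorem 4. This gives the lower bound. For the upper bound take $\mathcal U\mu=\mu K_n$, which satisfies (1) because $\langle f,\mu K_n\rangle=\langle K_nf,\mu\rangle$. For bounded $n$ take the Dirac mass at the barycentre. ∎

Using a different map at each date, as in [10], does not help if the scheme is to work for any number of dates.

**Corollary 6.** *Fix $n$, $\varepsilon$ and $p>1$. Suppose that for every $m$ there are $n$-point quantisers $\mathcal U^0,\dots,\mathcal U^m$ on $\mathcal P(Q)$, with $\mathcal W_p$-error at most $\varepsilon$, such that $\mu\le_{\rm cx}\nu$ implies $\mathcal U^t\mu\le_{\rm cx}\mathcal U^{t+1}\nu$ for all $t<m$. Then $\varepsilon\ge e_{n,p}$.*

*Proof.* The $n$-point measures within $\mathcal W_p$-distance $\varepsilon$ of $\mu$ form a $\mathcal W_1$-compact set, and the convex order is $\mathcal W_1$-closed. By Tychonoff's theorem there is an infinite sequence $(\mathcal U^t)$ with the same properties. For each $\mu$ the sequence $\mathcal U^t\mu$ increases in convex order, so it converges. The limit defines an order-preserving $n$-point quantiser with error at most $\varepsilon$. ∎

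### 3.2 The lower bound

Fix $\mathcal U$ and $\varepsilon$ as in Theorem 4, and set
$$L:=\log(1/\varepsilon),\qquad\alpha:=L^{-2},\qquad r:=\varepsilon L^3,\qquad\theta:=\varepsilon L^4 .$$
These will be the amplitude of our perturbations ($\alpha$), their length scale ($r$) and the angular resolution ($\theta$).

**A measurable version of $\mathcal U$.** Let $z\in C(Q)$ be orthogonal to the affine functions, with $\|z\|_\infty\le\frac12$. Put
$$\nu_z:=(1+z)\lambda,\qquad\hat\nu_z:=\lim_{t\downarrow0}\mathcal U\big((1-t)\nu_z+t\delta_0\big).$$
The limit exists in $\mathcal W_1$, because as $t\downarrow 0$ these measures increase in convex order and stay below $\mathcal U\nu_z$. The map $\nu_z\mapsto\hat\nu_z$ is again an order-preserving $n$-point quantiser with error at most $\varepsilon$.

If $\|z'-z\|_\infty\le t/2$, then $(1-t)\nu_z\le\nu_{z'}$ setwise, and so $(1-t)\nu_z+t\delta_0\le_{\rm cx}\nu_{z'}$. Mixing both sides with $\delta_0$ once more and applying $\mathcal U$ shows that $z\mapsto\langle f,\hat\nu_z\rangle$ is lower semicontinuous for convex $f$. Hence $z\mapsto\hat\nu_z$ is Borel.

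Let $\Pi u$ be $u\in C(Q)$ minus its $L^2(\lambda)$-projection onto the affine functions. Call $u$ *admissible* if $\alpha\|\Pi u\|_\infty\le\frac12$. In that case write
$$\nu[u]:=\nu_{\alpha\Pi u},\qquad\hat\nu[u]:=\hat\nu_{\alpha\Pi u},\qquad\mathcal E[u]:=\hat\nu[u]-\nu[u].$$
Otherwise put $\mathcal E[u]:=0$. In both cases
$$|\langle f,\mathcal E[u]\rangle|\le\varepsilon\operatorname{Lip}(f).\tag{2}$$

**A random density.** Let $\mathcal H$ be the Hilbert space of real $\mathbb Z^d$-periodic functions with norm
$$\|u\|_{\mathcal H}^2=\sum_{k\in\mathbb Z^d}w_k|\hat u(k)|^2,\qquad w_k:=(1+|k|)^d(1+r|k|)^{2d+4}.$$
Let $Z$ be the centred Gaussian field with Cameron–Martin space $\mathcal H$. Let $W(u)\sim N(0,\|u\|^2_{\mathcal H})$ be the associated isonormal process [4].

We use the following bound. If a centred Gaussian field $\xi$ on a ball of radius at most $C$ has variance at most $\sigma^2$, and $\mathbb E\operatorname{Lip}(\xi)\le\sigma r^{-C}$, then
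$$\mathbb E\sup|\xi|\le C\sigma\sqrt L.\tag{3}$$
To see this, take the maximum over a net of $r^{-C'}$ points.

The variance of $Z$ is $\sum_k w_k^{-1}\le CL$, and $\mathbb E\operatorname{Lip}(Z)\le C\sum_k|k|w_k^{-1/2}\le r^{-C}$. So $\mathbb E\|Z\|_\infty\le CL$, and Gaussian concentration gives
$$\mathbb P\big(\alpha\|\Pi Z\|_\infty>\tfrac18\big)\le e^{-cL^3}.\tag{4}$$

**The perturbations.** Fix a smooth, radial, non-zero $a_0\ge0$ supported in $B_1$. For $|y|\le\frac14$ and $|v|=1$ set
$$a(x):=r^2a_0(x/r),\qquad h=h_{y,v}:=\partial_{vv}a(\cdot-y).$$
Then $\Pi h=h$, and $\int fh\ge0$ for convex $f$. Moreover $\|\nabla^jh\|_\infty\le C_jr^{-j}$, $\int h^2=c_0r^d$, and for every $N$
$$|\hat a(k)|\le C_Nr^{d+2}(1+r|k|)^{-N},\qquad|\hat h(k)|\le C_Nr^d(1+r|k|)^{-N}.$$
It follows that $c\le\|h\|_{\mathcal H}\le C$. For the lower bound, note that half of $\int h^2$ comes from frequencies $|k|\ge c/r$.

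Choose a constant $C_0$ such that the event
$$\mathcal G=\mathcal G_{y,v}:=\{\alpha\|\Pi Z\|_\infty\le\tfrac18,\ |W(h)|\le C_0\}$$
has probability at least $\frac9{10}$. On $\mathcal G$ both $Z$ and $Z-h$ are admissible, and $\hat\nu[Z-h]\le_{\rm cx}\hat\nu[Z]$. We measure the response of the quantiser by
$$I(f)=I_{y,v}(f):=\langle f,\hat\nu[Z]-\hat\nu[Z-h]\rangle .$$

The proof needs three lemmas. The first uses monotonicity to bound this response by a correlation.

**Lemma 7.** *If $f$ is convex and 1-Lipschitz, then*
$$c\,\mathbb E[I(f);\mathcal G]\le\mathbb E\big[W(h)\langle f,\mathcal E[Z]\rangle\big]+\alpha\int fh+e^{-cL^2}.$$

*Proof.* Let $b=\|h\|_{\mathcal H}$ and $g=W(h)/b$. The field $Z'=Z-gh/b$ is independent of the standard Gaussian $g$. Put
$$\psi(t):=\langle f,\mathcal E[Z'+th/b]\rangle+\frac{t\alpha}b\int fh .$$
Then $|\psi(t)|\le C(1+|t|)$, and the first two terms on the right of the claim add up to $b\,\mathbb E[g\psi(g)]$.

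The event $\mathcal G'=\{\alpha\|\Pi Z'\|_\infty\le\frac14\}$ contains $\{\alpha\|\Pi Z\|_\infty\le\frac18,\ |g|\le L\}$. So it contains $\mathcal G$, and by (4) its probability is at least $1-e^{-cL^2}$.

On $\mathcal G'$ and for $|t|\le L$, the function $\psi(t)$ differs by a constant from $\langle f,\hat\nu[Z'+th/b]\rangle$. It is therefore non-decreasing on $[-L,L]$. With $t_0=C_0/b+b$ we get, on $\mathcal G'$,
$$\mathbb E[g\psi(g)\,|\,Z']=\int_0^\infty t\,\big(\psi(t)-\psi(-t)\big)\frac{e^{-t^2/2}}{\sqrt{2\pi}}\,dt\ \ge\ c\big(\psi(t_0)-\psi(-t_0)\big)-Ce^{-L^2/4}.$$
On $\mathcal G$ we have $I(f)=\psi(g)-\psi(g-b)\le\psi(t_0)-\psi(-t_0)$. Taking expectations concludes the proof. ∎

To detect motion orthogonal to $v$ near $y$ we use
$$f_{y,v}(x):=\mathbb E\,|P_v(x-y+r\mathsf N)|,\qquad\mathsf N\sim N(0,I_d).$$
This function is convex, 1-Lipschitz and constant along $v$. In particular $\int f_{y,v}h_{y,v}=0$. By scaling, for every $A$ there is $c_A>0$ such that
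$$\nabla^2f_{y,v}\ge c_Ar^{-1}P_v\quad\text{on }B(y,2Ar).\tag{5}$$

Fix a smooth $\chi\ge0$, equal to 1 on $B_{1/8}$ and supported in $B_{1/4}$. Each $W(h_{y,v})$ is of order one. The next lemma shows that averaging over $y$ and $v$ produces a very large cancellation.

**Lemma 8.** *The random function $G:=\iint\chi(y)W(h_{y,v})f_{y,v}\,dy\,dv$ satisfies $\mathbb E\operatorname{Lip}(G)\le CLr^{d+2}$.*

*Proof.* The field $\xi(y):=W(a(\cdot-y))$ is smooth, and $W(h_{y,v})=\partial_{vv}\xi(y)$. The value $f_{y,v}(x)$ does not change when $y$ moves along $v$. Integrating by parts in $y$ therefore moves both derivatives onto $\chi$. So $G$ is a Gaussian convolution of
$$G^0(x):=\sum_{i,j}\int\Gamma_{ij}(x-y)\,\partial_{ij}\chi(y)\,\xi(y)\,dy,$$
where, by symmetry and homogeneity,
$$\Gamma_{ij}(u):=\int v_iv_j|P_vu|\,dv=c'|u|\delta_{ij}+c''\frac{u_iu_j}{|u|}.$$
It suffices to bound the partial derivatives of $G^0$. These are
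$$\partial_lG^0(x)=W(\kappa_x*a),\qquad\kappa_x(y):=\sum_{i,j}\partial_l\Gamma_{ij}(x-y)\,\partial_{ij}\chi(y).$$

We have $|\nabla^m\kappa_x(y)|\le C_m(1+|x-y|^{-m})$. Cut smoothly at $|x-y|\approx1/|k|$ and integrate the outer part by parts $d+1$ times. This gives $|\hat\kappa_x(k)|\le C(1+|k|)^{-d}$. Hence
$$\operatorname{Var}\big(\partial_lG^0(x)\big)=\sum_kw_k|\hat\kappa_x(k)|^2|\hat a(k)|^2\le CLr^{2d+4}.$$
Since $d\ge2$, the second derivatives of $\Gamma_{ij}$ are locally integrable. So $\mathbb E\operatorname{Lip}(\partial_lG^0)\le C\,\mathbb E\|\xi\|_\infty\le r^{-C}$. By (3), $\mathbb E\sup_{B_1}|\partial_lG^0|\le CLr^{d+2}$.

For $|x|\ge1$ the functions $\kappa_x$ are uniformly smooth, so $|\hat\kappa_x(k)|\le C(1+|k|)^{-2d}$. Therefore
$$\mathbb E\sup_{|x|\ge1}|\partial_lG^0(x)|\le C\sum_k(1+|k|)^{-2d}w_k^{1/2}|\hat a(k)|\le Cr^{d+2}.\qquad∎$$

The last lemma is deterministic. Let $q(x):=\sqrt{1+|x|^2}$ and $M:=\alpha r^d$.

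**Lemma 9.** *Given $C_1$, there are $A,c>0$ such that the following holds for small $\varepsilon$. Suppose that $\mathcal G$ occurs and*
$$I(f_{y,v})\le C_1\varepsilon Lr^{d+2},\qquad I(q)\le C_1Mr^2,\qquad I(h)\ge c_0M/2.\tag{6}$$
*Let $S_{y,v}$ be the set of atoms $x\in B(y,2Ar)$ of $\hat\nu[Z]$ for which another atom $x'\in B(y,2Ar)$ satisfies $|P_v(x-x')|\le\theta|x-x'|$. Then $\hat\nu[Z](S_{y,v})\ge cM$.*

*Proof.* Keep $Z,y,v$ fixed, and let constants depend on $C_1$. Let $(X,Y)$ be a martingale coupling of $\hat\nu[Z-h]$ and $\hat\nu[Z]$. Let $Y'$ be a copy of $Y$ which is conditionally independent of $Y$ given $X$. Write
$$R_f:=f(Y)-f(X)-\nabla f(X)\cdot(Y-X),$$
so that $\mathbb ER_f=I(f)$. Taylor's formula gives
$$R_q\ge c\min\{|Y-X|^2,|Y-X|\}\ \text{ if }|X|\le1,\qquad R_q\ge c\min\{|Y-X|^2,1\}\ \text{ if }|Y|\le1.\tag{7}$$

*Long jumps contribute little to $I(h)$.* Let $A\ge2$, and define
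$$E_1:=\{|X-y|\le Ar\},\qquad E_2:=E_1\cap\{|Y-X|\vee|Y'-X|\le Ar\}.$$
Outside $E_1$, (7) gives $|R_h|\le C\,1_{\{|Y-y|\le r\}}\le CR_q/(Ar)^2$. So this region contributes at most $CM/A^2$ to $I(h)$.

The function $\varrho(t)=t^2/(1+t)$ is convex and increasing, and $|R_h|\le C\varrho(|Y-X|/r)$. Since $Y-X=\mathbb E[Y-Y'|X,Y]$, Jensen's inequality gives
$$\mathbb E[|R_h|;E_1]\le C\,\mathbb E[\varrho(|Y-Y'|/r);E_1].$$
On $E_1\setminus E_2$ put $s=|Y-X|\vee|Y'-X|>Ar$. There
$$\varrho(|Y-Y'|/r)\le 2s/r\le2\min\{s^2,s\}/(Ar^2).$$
By (6) and (7), this part of the expectation is at most $CM/A$. We fix $A$ so large that
$$\mathbb E[\varrho(|Y-Y'|/r);E_2]\ge cM.\tag{8}$$

*Oblique jumps contribute little to (8).* On $E_2$ the points $X,Y,Y'$ lie in $B(y,2Ar)$. By (5) and (6),
$$\mathbb E[|P_v(Y-Y')|^2;E_2]\le Cr\,I(f_{y,v})\le C\varepsilon Lr^{d+3}.$$
As $\varrho(t)\le t^2$, the event $|P_v(Y-Y')|>\theta|Y-Y'|$ contributes to (8) at most
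$$C\theta^{-2}\varepsilon Lr^{d+1}=CM/L^2.$$

On the rest of $E_2$ either $Y=Y'$ or $Y\in S_{y,v}$. There the integrand in (8) is at most $2A\,1_{\{Y\in S_{y,v}\}}$, and the claim follows. ∎

*Proof of Theorem 4.* Let $y$ be uniform on $B_{1/8}$ and $v$ uniform on the sphere, with $y,v,Z$ independent. We first show that, for a suitable $C_1$, both $\mathcal G$ and (6) hold with probability at least $\frac12$.

Apply Lemma 7 to $f_{y,v}$ and integrate against $\chi(y)\,dy\,dv$. By (2) and Lemma 8,
$$c\,\mathbb E[I(f_{y,v});\mathcal G]\le\mathbb E\langle G,\mathcal E[Z]\rangle+Ce^{-cL^2}\le C\varepsilon Lr^{d+2}.$$
Next do the same with $q$. The variable $\iint\chi(y)W(h_{y,v})\,dy\,dv=W(\Delta\chi*a)/d$ has standard deviation at most $Cr^{d+2}$, and $\int qh\le Cr^{d+2}$. Hence
$$\mathbb E[I(q);\mathcal G]\le C(\varepsilon+\alpha)r^{d+2}\le CMr^2.$$
Both $I(f_{y,v})$ and $I(q)$ are non-negative on $\mathcal G$. By Markov's inequality, if $C_1$ is large then each of the first two bounds in (6) fails on $\mathcal G$ with probability at most $\frac1{10}$.

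For the third bound, write
$$I(h)=c_0M+\langle h,\mathcal E[Z]\rangle-\langle h,\mathcal E[Z-h]\rangle .$$
If $|s(y)|\le1$, the function $\int s(y)h_{y,v}\,dy$ is $Cr^{d-1}$-Lipschitz. So (2) gives
$$\int_{B_{1/8}}|\langle h_{y,v},\mathcal E[Z]\rangle|\,dy\le C\varepsilon r^{d-1}=CM/L.$$
Thus $|\langle h,\mathcal E[Z]\rangle|>c_0M/4$ has probability $O(1/L)$. Given $(y,v)$, the Cameron–Martin density of $Z-h$ with respect to $Z$ has second moment $e^{\|h\|_{\mathcal H}^2}\le C$. By Cauchy–Schwarz, the same event for $Z-h$ has probability $O(L^{-1/2})$. This proves the claim about (6).

Now let $N(y)$ be the number of atoms of $\hat\nu[Z]$ in $B(y,2Ar)$. For each admissible $Z$,
$$\int N(y)\,dy\le Cnr^d,\qquad\int\hat\nu[Z](B(y,2Ar))\,dy\le Cr^d.$$
So for a large constant $C_2$, with probability at least $\frac14$, Lemma 9 applies and $N(y)\le C_2nr^d$.

For fixed $x\ne x'$, the directions $v$ with $|P_v(x-x')|\le\theta|x-x'|$ have measure at most $C\theta^{d-1}$. Since $\hat\nu[Z]$ does not depend on $v$,
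$$\int\hat\nu[Z](S_{y,v})\,dv\le C\theta^{d-1}N(y)\,\hat\nu[Z](B(y,2Ar)).$$
Take expectations on the event that $Z$ is admissible and $N(y)\le C_2nr^d$. This gives $c\,\alpha r^d\le C\theta^{d-1}nr^{2d}$, that is,
$$n\ge c\,\alpha\,r^{-d}\theta^{-(d-1)}=c\,\varepsilon^{-(2d-1)}L^{-(7d-2)}.$$
Finally, $7d-2\le4(2d-1)$ because $d\ge2$. ∎

**Remark 10.** Singular measures play no role in the obstruction. If $\mathcal U$ is Borel one can take $\hat\nu_z=\mathcal U\nu_z$. The proof then involves only centred measures with continuous densities between $\frac12$ and $\frac32$.

### 3.3 A matching quantiser

We build $K_n$ by discretising a convolution. For this we need a quadrature rule on $Q$ whose projection along every direction is accurate on convex functions. It comes from the stratified antithetic sampling of Haber [11]. Stratified sampling was used for a related purpose, the approximation of zonoids, in [5].

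Set $\rho:=\sqrt d+2$ and $\|g\|:=\|g\|_{C^{d+4}(2Q)}$. In this subsection $\theta$ is a free parameter.

**Lemma 11.** *For all small $\theta>0$ there is a probability $\omega$ on $Q$, with at most $C(\theta^{-1}\log\theta^{-1})^{\gamma-d}$ atoms and covariance at least $I_d/24$, such that*
$$\Big|\int g(x)F(P_vx)\,d(\omega-\lambda)\Big|\le C\theta^2\|g\|\sup_{|u|\le\rho}|F(u)|$$
*for all smooth $g$, all unit vectors $v$ and all convex $F:v^\perp\to\mathbb R$.*

*Proof.* Put $k=d-1$. Divide $Q$ into cubes of side $\delta$. In each cube take an independent uniform point, together with its reflection in the centre of the cube. Let $\omega$ be uniform on these $2\delta^{-d}$ points. The covariance bound holds for small $\delta$. Set
$$\tau:=\max\{\delta^{5/2},\delta^{2d/k}\},$$
and let $s_0$ be the smallest power of 2 which is at least $\delta^{d/k}$.

Let $\eta$ be a smooth radial probability density supported in the unit ball of $\mathbb R^k\cong v^\perp$, and $\eta_s=s^{-k}\eta(\cdot/s)$. The function $\eta_{1/2}-\eta_1$ is radial with integral zero. So it equals $\Delta\kappa$ for a smooth radial $\kappa$ supported in the unit ball.

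*Step 1: bumps on tubes.* For dyadic $s\in[s_0,1]$, $\xi\in\mathbb R^d$, $|v|=1$ and $|z|\le\rho$, consider
$$\psi(x)=(1+|\xi|)^{-3}e^{i\xi\cdot x}\,\kappa(P_v(x-z)/s).$$
For $s=1$ we also allow the last factor to be replaced by 1. We claim that, with probability tending to one as $\delta\to0$, all these functions satisfy
$$|\langle\psi,\omega-\lambda\rangle|\le C\,s^{k-2}\tau\log(1/\delta).\tag{9}$$

The quantity $\langle\psi,\omega-\lambda\rangle$ is $\delta^d$ times a sum of independent centred variables, one for each cube. Each variable vanishes if $\psi$ is affine on its cube.

If $s\ge\delta$, at most $Cs^k\delta^{-d}$ of these variables are non-zero, and each is $O(\delta^2/s^2)$. Hoeffding's inequality gives the bound
$$Cs^{k-2}\cdot\delta^{2+d/2}s^{-k/2}\log(1/\delta),$$
and $\delta^{2+d/2}s^{-k/2}\le\delta^{5/2}$.

If $s<\delta$, the variables are bounded and their total variance is at most $Cs^k\delta^{-d}$, where $s^k\delta^{-d}\ge1$. Bernstein's inequality gives the bound
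$$Cs^{k-2}\cdot s^{2-k/2}\delta^{d/2}\log(1/\delta).$$
Here $s^{2-k/2}\delta^{d/2}\le\tau$, as one checks at the endpoints $s=\delta$ and $s=\delta^{d/k}$.

In both cases, enlarging $C$ makes the failure probability smaller than any given power of $\delta$. The bound (9) is trivial for $|\xi|\ge\delta^{-C}$, and $\psi$ is $C/s$-Lipschitz in $(\xi,v,z)$. A union bound over a net of $\delta^{-C}$ parameters proves the claim. We fix $\omega$ satisfying (9).

After a cut-off outside $Q$ we have $\int|\hat g(\xi)|(1+|\xi|)^3d\xi\le C\|g\|$. So (9) remains true with $g/\|g\|$ in place of $(1+|\xi|)^{-3}e^{i\xi\cdot x}$.

*Step 2: convex functions.* Assume $|F|\le1$ on $\{|u|\le\rho\}$. The positive measure $\Delta F$ then has mass at most $C$ on $\{|u|\le\rho-1\}$. Write
$$F=F*\eta_1+\sum_{s_0\le s\le1}F_s+F_*,\qquad F_s:=F*\eta_{s/2}-F*\eta_s=s^{2-k}\kappa(\cdot/s)*\Delta F .$$
By Step 1, the smooth first term and each $F_s$ produce an error of at most $C\tau\log(1/\delta)\|g\|$.

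The map $s\mapsto F*\eta_s(u)$ is convex and non-decreasing, so $|F_*|\le-F_{s_0}$. The error due to $F_*$ is therefore at most
$$\|g\|\,\langle-F_{s_0}\circ P_v,\omega+\lambda\rangle\le C\|g\|\big(s_0^2+\tau\log(1/\delta)\big).$$

The total error is at most $C\tau\log^2(1/\delta)\|g\|$. Choose $\delta$ so that $\sqrt\tau$ is comparable to $\theta/\log\theta^{-1}$. The bound on the number of atoms follows from $\max\{4d/5,\,d-1\}=\gamma-d$. ∎

Let $\ell f$ be the $L^2(\omega)$-projection of $f$ onto the affine functions. The covariance bound gives $\|\ell f\|\le C\int|f|\,d\omega$.

**Lemma 12.** *For every smooth convex $f$ on $\mathbb R^d$, every smooth $g$ and every unit vector $v$,*
$$\Big|\int g\,(f-\ell f)\,d(\omega-\lambda)\Big|\le C\|g\|\int_{B_{4\rho}}\big(\partial_{vv}f+\theta^2\Delta f\big).$$

*Proof.* Subtracting an affine function, we may assume $f\ge0=f(0)$. The divergence theorem and convexity give $\int_{\partial B_{4\rho}}f\le4\rho\int_{B_{4\rho}}\Delta f$. Since $f$ is subharmonic, it follows that $f\le C\int_{B_{4\rho}}\Delta f$ on $B_{2\rho}$. Lemma 11 with $F=1$ now handles the term $g\,\ell f$.

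For $u\in v^\perp$ let $F_\pm(u)=f(u\pm\rho v)$ and $F_0(u)=f(u)$. Interpolate linearly along $v$:
$$\bar f(x):=\frac{\rho+v\cdot x}{2\rho}F_+(P_vx)+\frac{\rho-v\cdot x}{2\rho}F_-(P_vx).$$
Lemma 11 also handles $g\bar f$.

A non-negative concave function on an interval is at most twice its value at the midpoint. So on $Q$
$$0\le\bar f-f\le D:=(F_++F_--2F_0)\circ P_v.$$
The error due to $\bar f-f$ is thus at most $\|g\|\,(2\langle D,\lambda\rangle+|\langle D,\omega-\lambda\rangle|)$. Here $\langle D,\lambda\rangle\le C\int_{B_{2\rho}}\partial_{vv}f$, and Lemma 11 bounds the other term. ∎

*Proof of Theorem 5.* We construct a kernel $K$ on a large ball $B_R$ which moves points a distance of order one, and then rescale. Take $\theta=1/R$ in Lemma 11. For $j\in\mathbb Z^d$, let $\omega_j,\lambda_j,\ell_j$ be the translates of $\omega,\lambda,\ell$ to $j+Q$.

Let $\phi$ be the probability density proportional to $\exp(-\sqrt{1+|x|^2/b^2})$, where $b\ge1$ is a constant chosen below. Uniformly in $b$,
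$$|\nabla^m\phi|\le C_mb^{-m}\phi,\qquad\phi(x+z)\le e^{|z|}\phi(x).\tag{10}$$

*Definition of $K$.* Put $R'=8dR$, and
$$\ell^*f(x):=f(0)+\sum_i\frac{x_i}{2R'}\big(f(R'e_i)-f(-R'e_i)\big),\qquad\Omega f:=\frac1{2d}\sum_{i,\pm}f(\pm R'e_i)-f(0).$$
Define
$$J_jf(x):=\int\phi(x-y)f(y)\,d\omega_j(y)+\int\phi(x-y)\,\ell_jf(y)\,d(\lambda_j-\omega_j)(y),$$
$$Jf(x):=\sum_{|j|\le3R}J_jf(x)+\sum_{|j|>3R}\int\phi(x-y)\,\ell^*f(y)\,d\lambda_j(y),$$
$$Sf(x):=\ell^*f(x)+\tfrac14\big(1+|x|^2/R^2\big)\,\Omega f .$$
Let $\mathsf A$ be uniform on the $2d^2$ matrices $\pm e_ie_l^{\top}$, and let $\beta=e^{-\sqrt R}$. For $x\in B_R$ set
$$Kf(x):=(1-\beta)\,\mathbb E\,Jf(x+\mathsf Ax/R)+\beta\,Sf(x).$$
The operator $J$ discretises convolution with $\phi$. The random linear map will repair the convexity lost in the quadrature, and $S$ will repair that lost in the truncation.

*$K$ is a Markov kernel.* It fixes affine functions, and it evaluates $f$ at no more than $C(R\log R)^\gamma$ points.

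By Lemma 11 and (10), the second term of $J_jf(x)$ is at most $C\theta^2\phi(x-j)\int|f|\,d\omega_j$ in absolute value. So for large $R$, $J_j$ integrates $f$ against a positive measure comparable to $\phi(x-j)\,\omega_j$.

The second sum in $J$ puts weights $O(e^{-R/(2b)})$ on the points $0$ and $\pm R'e_i$. The operator $S$ gives each of these points a weight of at least $1/(16d)$. Hence $K$ is positive for large $R$. The same bounds give $\int|y-x|^pK(x,dy)\le C_p$.

*$K$ preserves convexity.* It suffices to consider a smooth convex $f$ with $f\ge0=f(0)$. Then $f\le2d\,\Omega f$ on $B_{8R}$. Let $\tilde f$ be the supremum of the tangent planes of $f$ at the points of $B_{5R}$. It is convex, it equals $f$ on $B_{5R}$, and $0\le\tilde f(y)\le C\,\Omega f\,|y|/R$.

Let $H:=\phi*\nabla^2\tilde f\ge0$. By (10),
$$e^{-1}H(x)\le H(x')\le eH(x)\quad\text{if }|x-x'|\le1.\tag{11}$$
We have
$$(Jf-\phi*\tilde f)(x)=\sum_{|j|\le3R}\int\phi(x-\cdot)(f-\ell_jf)\,d(\omega_j-\lambda_j)+\sum_{|j|>3R}\int\phi(x-\cdot)(\ell^*f-\tilde f)\,d\lambda_j .$$
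Differentiate twice along a unit vector $v$. To the first sum apply Lemma 12 with the same $v$ and with $g=\partial_{vv}\phi(x-\cdot)$. The norm of $g$ on the $j$-th cell is at most $Cb^{-2}\phi(x-j)$. Summing over $j$, we obtain on $B_{R+1}$
$$\nabla^2Jf\ge(1-Cb^{-2})H-\Big(Cb^{-2}R^{-2}\operatorname{tr}H+C_be^{-R/(2b)}\Omega f\Big)I_d,\tag{12}$$
where $C$ does not depend on $b$.

For a unit vector $v$ put $v'=v+\mathsf Av/R$. Then $|v'|\le2$, and
$$\mathbb E\big[v'\cdot H(x)v'\big]=v\cdot H(x)v+\frac{\operatorname{tr}H(x)}{d^2R^2}.$$
Fix $b$ large, depending only on $d$. By (11), the last term then absorbs the trace term in (12). For large $R$ we conclude that
$$\partial_{vv}Kf\ge\Big(\frac\beta{2R^2}-4C_be^{-R/(2b)}\Big)\Omega f\ge0 .$$

Finally, rescale $B_R$ to $B_{\sqrt d/2}\supset Q$, and choose $R$ with $R\log R=c\,n^{1/\gamma}$. ∎

### 3.4 Stability

The kernels $K_n$ also answer Q.2. The key point is that every martingale can be quantised along with its marginals.

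**Theorem 13.** *Let $\mu_0\le_{\rm cx}\dots\le_{\rm cx}\mu_m$ belong to $\mathcal P(Q)$. Every martingale $(X_t)$ with these marginals can be coupled with a martingale $(\hat X_t)$ such that $\hat X_t\sim\mu_tK_n$ and*
$$\|\hat X_t-X_t\|_{L^p}\le C_p\,n^{-1/\gamma}\log n\quad\text{for all }t,$$
*with $C_p$ independent of $m$. If $\mathsf c$ is continuous with polynomial growth, then*
$$P(\mu_0K_n,\dots,\mu_mK_n)\to P(\mu_0,\dots,\mu_m),$$
*and every accumulation point of optimisers is an optimiser.*

*Proof.* We construct the coupling inductively, so that $\hat X_t\sim K_n(X_t,\cdot)$ conditionally on $(X_0,\dots,X_t)$. For $t=0$ this is the definition.

Let $\pi$ be the law of $X_{t+1}$ given $(X_0,\dots,X_t)=\mathbf x$. Since $\delta_{x_t}\le_{\rm cx}\pi$, we have $K_n(x_t,\cdot)\le_{\rm cx}\pi K_n$. The martingale couplings of this pair form a non-empty polytope. Its element of least Euclidean norm depends measurably on $\mathbf x$.

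Given the past of both processes, draw $\hat X_{t+1}$ from this coupling conditioned on $\hat X_t$. Then draw $X_{t+1}$ from $\pi(dy)K_n(y,d\hat y)$ conditioned on $\hat y=\hat X_{t+1}$. The first draw makes $\hat X$ a martingale. Conditionally on $\mathbf x$ alone, $\hat X_{t+1}\sim\pi K_n$, and so $(X_{t+1},\hat X_{t+1})\sim\pi(dy)K_n(y,d\hat y)$. This completes the induction and shows that $X$ has the required law.

The error bound now follows from Theorem 5. It implies that the upper limit of the discretised values is at most $P(\mu_0,\dots,\mu_m)$.

For the converse we argue as in [13, Section 4.5]. The marginals converge in every $\mathcal W_p$, so the discrete optimisers are relatively compact in every $\mathcal W_p$. Their accumulation points are martingale laws with marginals $\mu_t$. ∎

## 4 Quantisation in Banach spaces

We turn to Q.3. Call a separable Banach space $B$ *quantisable* if there are Borel order-preserving $n$-point quantisers $\mathcal U_n$ on $\mathcal P_1(B)$ such that
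$$\mathcal W_2(\mathcal U_n\mu,\mu)\to0\quad\text{for all }\mu\in\mathcal P_3(B).$$

### 4.1 Preliminaries on the approximation property

The space $B$ has the *approximation property* if the identity can be approximated by finite-rank operators uniformly on compact sets. By Grothendieck's criterion [12, Theorem 1.e.4], it fails to have it exactly when there are unit vectors $x_j\in B$, $x_j^*\in B^*$ and summable $\lambda_j\ge0$ such that
$$\sum_j\lambda_jx_j^*(y)\,x_j=0\ \text{ for all }y\in B,\qquad\sum_j\lambda_jx_j^*(x_j)=1.\tag{13}$$
The space $B$ has the *bounded approximation property* if a sequence of finite-rank operators converges pointwise to the identity. For separable reflexive spaces the two properties coincide [12, Theorem 1.e.15].

The space $B$ is *2-uniformly convex* if, for some $c_B>0$ and all $x,z\in B$,
$$\|x+z\|^2+\|x-z\|^2\ge2\|x\|^2+2c_B\|z\|^2.\tag{14}$$
Such spaces are reflexive. For $1<p<2$ the space $\ell_p$ satisfies (14) [3], and it has a closed subspace without the approximation property [19].

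### 4.2 Existence of order-preserving quantisers

**Theorem 14.** *Every separable Banach space with the bounded approximation property is quantisable. A separable 2-uniformly convex space is quantisable if and only if it has the approximation property. In particular, for $1<p<2$ some closed subspace of $\ell_p$ is not quantisable.*

We need three lemmas. The first extends Theorem 5 to unbounded supports.

**Lemma 15.** *Let $d\ge2$ and $k\ge1$. For some $n$ there is a Borel order-preserving $n$-point quantiser on the centred elements of $\mathcal P_1(\mathbb R^d)$ whose $\mathcal W_2$-error is at most $1/k$ whenever $\int|x|^3d\mu\le k$.*

*Proof.* Let $w(x)=\max\{1,|x|/R\}$, and define $\Omega$ as before but with $R'=2\sqrt dR$. The operator
$$\mathsf Tf(x):=w(x)f(x/w(x))+(w(x)-1)\big(2d\,\Omega f-f(0)\big)$$
fixes affine functions.

Let $f$ be smooth and convex with $f\ge0=f(0)$. The function $tf(x/t)+2d\,t\,\Omega f$ is jointly convex in $(x,t)$. For $t\ge w(x)$ its derivative in $t$ is at least $2d\,\Omega f-f(2x/t)\ge0$. Since $w$ is convex, so is $\mathsf Tf$.

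Put $\tau(\mu)=(2d+1)\int(w-1)\,d\mu$, which increases in convex order. The signed measure $\mu\mathsf T$ lives on $B_{R'}$. Its negative part is at most $\tau(\mu)\delta_0$.

If $\tau(\mu)\le1/R$, let $\mu'=(1-\frac1R)\mu\mathsf T+\frac1R\delta_0$. Otherwise let $\mu'$ be the centred probability on the vertices of a fixed simplex containing $B_{R'}$. The latter dominates every centred probability on the simplex, so $\mu\mapsto\mu'$ preserves the order.

If $\int|x|^3d\mu\le k$ and $R$ is large, the first case occurs, and by [20, Theorem 6.15]
$$\mathcal W_2^2(\mu,\mu')\le2\int|x|^2\,d|\mu-\mu'|\le Ck/R.$$
It remains to apply a rescaled $K_n$ to $\mu'$. ∎

**Lemma 16.** *Let $\mathcal U_n$ be an order-preserving $n$-point quantiser on $\mathcal P_1(B)$. There is a finite-dimensional subspace $F_n$ which carries $\mathcal U_n\mu$ for every centred $\mu$.*

*Proof.* Choose a centred $\nu$ for which the span $F_n$ of the support of $\mathcal U_n\nu$ has maximal dimension. If $\mu$ is centred, then $\mu*\nu$ dominates both $\mu$ and $\nu$. So the span of the support of $\mathcal U_n(\mu*\nu)$ contains $F_n$ and the support of $\mathcal U_n\mu$. By maximality it equals $F_n$. ∎

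The third lemma linearises the quantisers by averaging, as is customary for Lipschitz maps (compare [8]). Here monotonicity takes the place of the Lipschitz condition. Let $\mathcal V$ be the space of finite signed measures on $B$ with finite third moment, zero mass and zero mean.

**Lemma 17.** *Let $B$ be quantisable, and let $\mathcal V_0\subset\mathcal V$ be a subspace of countable dimension. There are linear maps $\Lambda_n$ from $\mathcal V_0$ to the compactly supported signed measures on $F_n$ such that:*

1. *$\zeta\ge_{\rm cx}0$ implies $\Lambda_n\zeta\ge_{\rm cx}0$;*
2. *$\langle f,\Lambda_n\zeta\rangle\to\langle f,\zeta\rangle$ for all $\zeta\in\mathcal V_0$ and all continuous $f$ of quadratic growth.*

*Proof.* Each element of $\mathcal V$ is a multiple of a difference of two centred probabilities. So $\mathcal V_0$ lies in the span of linearly independent measures $\zeta_i=p_i(\sigma_i-\delta_0)$, where the $\sigma_i$ are centred probabilities, $p_i>0$ and $\sum_ip_i\int(1+\|x\|^3)\,d\sigma_i\le1$.

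Let the $t_i$ be i.i.d., with a smooth density $\varphi$ compactly supported in $(0,1)$. Put
$$\mu_t:=\delta_0+\sum_it_i\zeta_i,\qquad\Lambda_n\zeta_i:=-\mathbb E\Big[\frac{\varphi'(t_i)}{\varphi(t_i)}\,\mathcal U_n\mu_t\Big],$$
and extend $\Lambda_n$ linearly. Every $\mu_t$ is dominated by $\bar\mu:=\delta_0+\sum_i\zeta_i\in\mathcal P_3(B)$. So $\mathcal U_n\mu_t$ lives on the convex hull of the support of $\mathcal U_n\bar\mu$, and its second moment is bounded uniformly in $n$ and $t$.

If $\zeta=\sum_ic_i\zeta_i$ is a finite sum, then
$$\langle f,\Lambda_n\zeta\rangle=\frac d{du}\Big|_{u=0}\mathbb E\,\langle f,\mathcal U_n(\mu_t+u\zeta)\rangle .$$
This gives the first property. The second follows from the definition of $\Lambda_n\zeta_i$ by dominated convergence, since $\int\varphi'=0$ and $-\int t\,\varphi'(t)\,dt=1$. ∎

*Proof of Theorem 14.* Suppose first that finite-rank operators $S_k$ converge pointwise to the identity. Given $\mu$, centre it, push it forward by $S_k$, quantise it by Lemma 15 in a finite-dimensional space containing the range of $S_k$, and translate it back. (A line can be embedded in the plane and the output projected back.) Each step preserves the order. If $\mu\in\mathcal P_3(B)$, the push-forwards have bounded third moments and converge in $\mathcal W_2$. Taking the quantisation step accurate enough, and letting $k\to\infty$ slowly with $n$, shows that $B$ is quantisable.

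Conversely, let $B$ be quantisable and satisfy (14). Fix $e\in B$ and $e^*\in B^*$ of norm one with $e^*(e)=1$. Put $F_n'=F_n+\mathbb Re$.

*Claim.* Given unit vectors $z_k$ and summable weights $q_k\ge0$, there are linear maps $T_n:\operatorname{span}\{z_k\}\to F_n'$ such that
$$T_nz_k\to z_k\text{ weakly for each }k,\qquad\sup_n\sum_kq_k\|T_nz_k\|<\infty.\tag{15}$$

To prove it, let $\xi=\sum_k2^{-k}g_kz_k$, with $g_k$ independent standard Gaussians. For $z\in\operatorname{span}\{z_k\}$ define
$$\langle f,\zeta_z\rangle:=\frac12\,\frac d{du}\Big|_{u=0}\mathbb E\big[f(\xi+e+uz)-f(\xi-e+uz)\big].$$
Gaussian integration by parts shows that $z\mapsto\zeta_z$ is a linear map into $\mathcal V$.

Let $\sigma_k$ be the law of $\xi\pm e\pm z_k$ with independent fair signs, and $\eta_k:=2(\sigma_k-\delta_0)$. A convex function $\psi\ge0$ satisfies $|\psi'(0)|\le\psi(1)+\psi(-1)$. Normalising convex test functions by $f\ge0=f(0)$, we deduce that
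$$\eta_k\pm\zeta_{z_k}\ge_{\rm cx}0.\tag{16}$$

Apply Lemma 17 to the span of the $\zeta_{z_k}$, the $\eta_k$ and $\bar\eta:=\sum_kq_k\eta_k$. Set
$$T_nz:=\int e^*(y)\,y\ d(\Lambda_n\zeta_z)(y)-e^*(z)\,e .$$
Since $\int e^*(y)\,y\,d\zeta_z(y)=z+e^*(z)e$, we have $T_nz\to z$ weakly.

By (14), the functions $c_B^{-1}\|y\|^2\pm e^*(y)x^*(y)$ are convex whenever $\|x^*\|\le1$. Together with (16) this gives
$$\|T_nz_k\|\le1+c_B^{-1}\langle\|\cdot\|^2,\Lambda_n\eta_k\rangle .$$
Every partial sum of $\sum_kq_k\eta_k$ is dominated by $\bar\eta$. Hence
$$\sum_kq_k\langle\|\cdot\|^2,\Lambda_n\eta_k\rangle\le\langle\|\cdot\|^2,\Lambda_n\bar\eta\rangle.$$
The right side converges as $n\to\infty$, which proves the claim.

Now assume (13). Let $(b_{n,i})_i$ be a basis of $F_n'$, with dual basis $(b_{n,i}^*)_i$. By the first identity in (13), we can choose $N_n\to\infty$ so that
$$u_{n,i}:=\sum_{j\le N_n}\lambda_jx_j^*(b_{n,i})\,x_j\quad\text{satisfy}\quad\sum_i\|b^*_{n,i}\|\,\|u_{n,i}\|\le4^{-n}.$$
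Choose also $m_j\to\infty$ with $\sum_jm_j\lambda_j<\infty$.

Apply the claim to the vectors $x_j$, with weights $m_j\lambda_j$, together with the normalised non-zero $u_{n,i}$, with weights $2^n\|b^*_{n,i}\|\|u_{n,i}\|$. This is legitimate because the spaces $F_n'$ do not depend on these choices. Expanding $T_nx_j$ in the basis of $F_n'$ gives
$$\sum_{j\le N_n}\lambda_j\,x_j^*(T_nx_j)=\sum_ib_{n,i}^*(T_nu_{n,i}).$$
By (15), the right side is $O(2^{-n})$. On the left, each term converges to $\lambda_jx_j^*(x_j)$, and the tails are uniformly small because $m_j\to\infty$. So the left side tends to 1. This contradiction shows that $B$ has the approximation property. ∎

**Remark 18.** The barycentric quantisations of [13] lie below their input in convex order. In infinite dimension no convergent sequence of order-preserving quantisers has this property, even on a Hilbert space. Indeed, by Baire's theorem there is a vector $x\notin\bigcup_nF_n$. Let $\mu=\frac12(\delta_x+\delta_{-x})$. If $\mathcal U_n\mu\le_{\rm cx}\mu$, then by Lemma 16 the measure $\mathcal U_n\mu$ lives on $[-x,x]\cap F_n=\{0\}$.
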